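\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\spec}{sp}

\title{Gap-free tail bounds for the indefinite Gaussian Nystr\"om approximation in double saddle-point preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the Nystr\"om approximation of a symmetric, possibly indefinite matrix, which Liang and Huang use to construct block triangular preconditioners for double saddle-point systems. Their error bound is conditioned on an event that is exponentially unlikely unless the spectrum has a large gap at the sketch size. We remove the conditioning and the gap without changing the approximation. For a dense Gaussian sketch with $k$ columns, exact matrix products, a shift $\varepsilon$ of the core matrix, and any $0\le r\le k-2$, the error exceeds $t$ in the spectral or Frobenius norm with probability at most an absolute constant times
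\[
\frac1t\Big(\frac{k}{\sqrt{k-r}}\,\|\Lambda_2\|_F+\frac{\sqrt{kr}}{k-r}\,|\tr\Lambda_2+\varepsilon|\Big),
\]
where $\Lambda_2$ contains all eigenvalues except the $r$ of largest modulus. For $\varepsilon=0$ and all such $k$, $r$ and $t$, this bound, capped at one, is attained up to an absolute constant in the worst case over matrices of arbitrary order with given bounds on $\|\Lambda_2\|_F$ and $|\tr\Lambda_2|$.
\end{abstract}

\noindent\textbf{AMS classification.} 65F08, 65F55, 60B20.

\section{Introduction}\label{sec:intro}

The discretization of PDE-constrained optimization problems leads to large linear systems of double saddle-point form \cite{rees,bergamaschi}. Let $A\in\R^{n\times n}$ and $E\in\R^{p\times p}$ be symmetric positive definite (SPD), and let $B\in\R^{m\times n}$ and $C\in\R^{p\times m}$ have full row rank. Liang and Huang \cite{LH} consider the coefficient matrix and the preconditioner
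\[
\mathcal A=\begin{pmatrix}A&0&B^T\\0&E&C\\B&C^T&0\end{pmatrix},\qquad
\mathcal P=\begin{pmatrix}\widehat A&0&0\\0&\widehat E&C\\0&0&-Q\end{pmatrix},
\]
where $\widehat A$, $\widehat E$ and $Q$ approximate $A$, $E$ and $Q_*=BA^{-1}B^T+C^TE^{-1}C$. To obtain $Q$, they replace $E$ by its diagonal part $E_D$ and add a low-rank approximation of the remainder $\Delta=C^T(E^{-1}-E_D^{-1})C$. With exact solves, this approximation and its error are
\begin{equation}\label{eq:nys}
\widehat\Delta=\Delta\Omega\,(\Omega^T\Delta\Omega+\varepsilon I)^\dagger\,\Omega^T\Delta,\qquad \calE=\Delta-\widehat\Delta,
\end{equation}
where $\Omega\in\R^{m\times k}$ is a random sketch and $\varepsilon$ is a regularization parameter. Thus $\widehat\Delta$ is the Nystr\"om approximation of a symmetric matrix that is in general indefinite. As in the analysis of \cite{LH}, we take $\Omega$ to be standard Gaussian.

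Order the eigenvalues of $\Delta$ so that $|\lambda_1|\ge\dots\ge|\lambda_m|$. If $\Delta$ is positive semidefinite, $\varepsilon=0$ and $r\le k-2$, then the expected nuclear norm of $\calE$ is at most $\frac{k-1}{k-r-1}\sum_{j>r}\lambda_j$; see \cite{HMT,TYUC}. For indefinite $\Delta$, cancellation can make the core matrix $\Omega^T\Delta\Omega$ nearly singular, and most existing work therefore changes the method. Nakatsukasa and Park \cite{NP} proposed truncating the core, and proved a conditional nuclear norm bound for a related projected variant under rapid spectral decay. Chen, Nakatsukasa, Narendran and Park \cite{CNNP} replaced the inverse of the core by the solution of a sketched least-squares problem. Bhattacharjee, Musco and Rutkowski \cite{BMR} obtained additive spectral norm bounds for rank-truncated variants with column sampling. See also the survey \cite[Section 12.7]{EKN}. These results do not apply to \eqref{eq:nys}.

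The closest result is the error bound of Liang and Huang, which builds on \cite{NP}. Let $\varepsilon=0$, $k<m$ and $\lambda_k\ne0$. In an eigenbasis of $\Delta$, split $\Delta=\diag(\Lambda_1,\Lambda_2)$ and $\Omega=(\Omega_1;\Omega_2)$ after the $k$th row, and define
\begin{equation}\label{eq:Psi}
\Psi=\Big\{\big\||\Lambda_2|^{1/2}\Omega_2\Omega_1^{-1}\big\|^2\le\tfrac12|\lambda_k|\Big\}.
\end{equation}
Then \cite[Theorem 3.1]{LH} states that
\begin{equation}\label{eq:LH}
\EE\big[\|\calE\|\,\big|\,\Psi\big]\le|\lambda_k|+2\sqrt{2|\lambda_k\lambda_{k+1}|}+2|\lambda_{k+1}|.
\end{equation}
This gives no information outside $\Psi$, and we shall see that $\PP(\Psi)\le(1+2|\lambda_{k+1}/\lambda_k|)^{-k/2}$. Hence $\Psi$ has probability bounded away from zero only if $|\lambda_{k+1}/\lambda_k|=O(1/k)$. As $k$ grows, this excludes algebraic decay and even geometric decay at a fixed rate. We know of no earlier bound for \eqref{eq:nys} in terms of the trailing eigenvalues that holds for all indefinite matrices.

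Our contributions are the following.
\begin{itemize}
\item For every symmetric $\Delta$, every real $\varepsilon$ and every $0\le r\le k-2$, we prove that
\begin{equation}\label{eq:Theta}
\PP(\|\calE\|>t)\le\frac{300\,\Theta_r}{t},\qquad
\Theta_r=\frac{k}{\sqrt{k-r}}\Big(\sum_{j>r}\lambda_j^2\Big)^{1/2}+\frac{\sqrt{kr}}{k-r}\Big|\varepsilon+\sum_{j>r}\lambda_j\Big|
\end{equation}
(Theorem~\ref{thm:main}). The bound does not involve $m$, the leading eigenvalues or a gap. It holds in the Frobenius norm with the constant $601$.
\item For $\varepsilon=0$, we prove a worst-case lower bound of the same order for all $k$, $r\le k-2$ and $t$ (Theorem~\ref{thm:lower}). Neither term of $\Theta_r$ can be reduced by more than a constant factor. We also show that, for $\varepsilon=0$, the error has infinite mean whenever $\Delta$ is indefinite of rank greater than $k$ (Theorem~\ref{thm:mean}).
\item Under the assumptions of \eqref{eq:LH}, we show that its middle term can be deleted and that the resulting bound holds pointwise on $\Psi$ (Theorem~\ref{thm:Psi}). This covers spectra with a very large gap at $k$, for which \eqref{eq:LH} can be smaller than $\Theta_r$.
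\end{itemize}

The proof does not bound the inverse of the core matrix. It counts the large eigenvalues of $\calE$ as crossings of a monotone family of core matrices, in the spirit of Wegner \cite{Wegner}. Crossings are estimated by Kane's device of rotating a Gaussian vector and counting the zeros of a trigonometric polynomial \cite{Kane}. The strategy of varying one row or column and then averaging over a random test vector comes from the work of Aizenman, Peled, Schenker, Shamis and Sodin \cite{APSSS} on additive Gaussian perturbations; see also \cite{SST}. The main new step is Lemma~\ref{lem:head}, together with Lemma~\ref{lem:null}, which eliminates the leading eigenvalues with the correct dependence on $k-r$.

The paper is arranged as follows. Section~\ref{sec:upper} proves the upper bounds and applies them to $Q$. Section~\ref{sec:sharp} compares them with \eqref{eq:LH} and proves the lower bounds. Section~\ref{sec:conclusion} concludes.

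We end this section with notation. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, and $\spec(\cdot)$, $\nul(\cdot)$ and $(\cdot)^\dagger$ denote the spectrum, null space and pseudoinverse. We write $(X;Y)$ for vertical concatenation and $P_{\calV}$ for the orthogonal projector onto a subspace $\calV$. The variable $\chi_j$ is distributed as the norm of a standard Gaussian vector in $\R^j$. The letters $c,c_0,c_1$ denote positive absolute constants, and $c$ may change from line to line.

\section{Error analysis of the randomized approximation}\label{sec:upper}

In this section, we estimate certain weighted eigenvalue counts for the core matrix and then convert them into a bound for $\calE$. We first recall some standard facts. The moments
$\EE\chi_j^s=2^{s/2}\Gamma(\frac{j+s}2)/\Gamma(\frac j2)$, $s>-j$, satisfy
\begin{equation}\label{eq:chi}
\EE\chi_j^{s+2}=(j+s)\,\EE\chi_j^s,\qquad \EE\chi_j\le\sqrt j,\qquad \EE\chi_j^{-1}\le\frac{\sqrt j}{j-1}\quad(j\ge2).
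\end{equation}
If $h$ is uniform on the unit sphere of $\R^j$, then $\EE|h^Ty|^s=\|y\|^s\,\EE\chi_1^s/\EE\chi_j^s$ for $s>0$. In particular,
\begin{equation}\label{eq:sphere}
\EE|h^Ty|=\kappa_j\|y\|,\qquad \kappa_j^{-1}\le\sqrt{\pi j/2}.
\end{equation}

\begin{lem}\label{lem:pinv}
Let $G\in\R^{j\times k}$ be standard Gaussian with $j\le k$. For every unit vector $h$, the variable $\|G^\dagger h\|^{-1}$ is distributed as $\chi_{k-j+1}$. If $2\le j<k$, then
\[
\EE\|G^\dagger\|\le\frac{e\sqrt k}{k-j},\qquad \EE\|G^\dagger\|_F\le\sqrt{\frac\pi2}\,\frac{\sqrt{j(k-j+1)}}{k-j}.
\]
\end{lem}

\begin{proof}
By rotational invariance we may take $h=e_1$, and then $\|G^\dagger h\|^{-1}$ is the distance from the first row to the span of the others. The spectral norm bound is \cite[Proposition A.4]{HMT}. For any matrix $M$ and a standard Gaussian vector $\xi$, we have $\|M\|_F\le\sqrt{\pi/2}\,\EE\|M\xi\|$, because the singular values $s_i$ of $M$ satisfy $\sum s_i^2|\xi_i|\le\|M\|_F(\sum s_i^2\xi_i^2)^{1/2}$. Hence $\EE\|G^\dagger\|_F\le\sqrt{\pi/2}\,\EE\chi_j\,\EE\chi_{k-j+1}^{-1}$, and \eqref{eq:chi} applies.
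\end{proof}

We also use the one-dimensional area formula \cite[Chapter 3]{EG}. If $\mu$ is locally Lipschitz on an open subset of $\R$ and $\psi\ge0$ is a Borel function, then
\begin{equation}\label{eq:area}
\int\psi(\mu(\theta))\,|\mu'(\theta)|\,d\theta=\int\psi(a)\,\#\{\theta:\mu(\theta)=a\}\,da.
\end{equation}

\subsection{Weighted eigenvalue counts for the core matrix}\label{sec:count}

In Sections~\ref{sec:count} and~\ref{sec:parts}, $\Lambda=\diag(\Lambda_1,\Lambda_2)$ is any nonsingular diagonal matrix of order $m\ge k$, with $\Lambda_1$ of order $r$. Its entries need not be ordered. Let $\Omega\in\R^{m\times k}$ be a random matrix such that $\Omega^T\Lambda\Omega$ has simple eigenvalues almost surely. A standard Gaussian matrix has this property, because the discriminant is a nonzero polynomial in $\Omega$.

To an eigenpair $(\mu,v)$ of $\Omega^T\Lambda\Omega$ with $\|v\|=1$, we attach the vector
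\[
u=\Lambda\Omega v=(u_1;u_2),\qquad u_i=\Lambda_i\Omega_iv,\qquad \Omega=(\Omega_1;\Omega_2).
\]
Fix a probability density $\psi$ on $\R$. For a nonnegative function $\Phi$ that is even in $v$, define
\begin{equation}\label{eq:nu}
\nu(\Phi)=\EE\sum_{(\mu,v)}\psi(\mu)\,\Phi(\Omega,\mu,v),
\end{equation}
where the sum runs over the $k$ eigenpairs. Our goal is a bound for $\nu(\|u\|^2)$ that does not depend on $\Lambda_1$. The basic tool is a weighted form of the argument in \cite{Kane}.

\begin{lem}\label{lem:rot}
Let $\Omega^\circ$ be a fixed matrix, let $g,g'$ be independent and identically distributed, and set $g_\theta=g\cos\theta+g'\sin\theta$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] $\Omega(\theta)=\Omega^\circ+g_\theta f^T$, where $f$ is a unit vector, $P$ is an orthogonal projector and $g\sim N(0,P)$. Put $\Phi=\|Pu\|\,|f^Tv|$.
\item[(b)] $\Omega(\theta)=\Omega^\circ+hg_\theta^T$, where $h$ is a unit vector and $g\sim N(0,I_k)$. Put $\Phi=|h^Tu|$.
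\end{enumerate}
Let $\Omega=\Omega(0)$, and assume that $\Omega^T\Lambda\Omega$ has simple eigenvalues almost surely. If $w=w(\Omega)\ge0$ and the random variable $\bar w$ satisfies $w(\Omega(\theta))\le\bar w$ for all $\theta$, then
\[
\nu(w\,\Phi)\le\frac{\EE\bar w}{\sqrt{2\pi}}.
\]
\end{lem}

\begin{proof}
Let $\mu_i(\theta)$ be the ordered eigenvalues of $\Omega(\theta)^T\Lambda\Omega(\theta)$. A simple eigenvalue has derivative $2u^T\Omega'(\theta)v$. At $\theta=0$, this equals $2(u^Tg')(f^Tv)$ in case (a) and $2(h^Tu)(v^Tg')$ in case (b). In both cases its mean absolute value over $g'$ is $2\sqrt{2/\pi}\,\Phi$. Since $(g_\theta,\frac{d}{d\theta}g_\theta)$ has the law of $(g,g')$ for every $\theta$,
\begin{equation}\label{eq:rice}
2\pi\cdot2\sqrt{2/\pi}\;\nu(w\,\Phi)\le\EE\Big[\bar w\sum_i\int_0^{2\pi}\psi(\mu_i(\theta))\,|\mu_i'(\theta)|\,d\theta\Big].
\end{equation}
Next, observe that
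\[
\det(-\Lambda^{-1})\,\det\big(\Omega(\theta)^T\Lambda\Omega(\theta)-aI\big)=\det\begin{pmatrix}-\Lambda^{-1}&\Omega(\theta)\\\Omega(\theta)^T&-aI\end{pmatrix}.
\]
After an orthogonal change of basis that makes $f$ or $h$ a coordinate vector, $g_\theta$ enters only one row and one column of the last matrix, and does so affinely. The determinant is therefore a trigonometric polynomial of degree at most two. Unless $a$ is one of the $\mu_i(0)$, it is nonzero and has at most four zeros in $[0,2\pi)$.

Almost surely the discriminant is also a nonzero trigonometric polynomial, so multiple eigenvalues occur for only finitely many $\theta$. Thus $\sum_i\#\{\theta:\mu_i(\theta)=a\}\le4$ for all but finitely many $a$. By \eqref{eq:area}, the right-hand side of \eqref{eq:rice} is at most $4\,\EE\bar w$, which gives the result.
\end{proof}

For standard Gaussian $\Omega$, the lemma applies with $g=P\Omega f$ or $g=\Omega^Th$ after conditioning on the remaining part $\Omega^\circ$. Take $P=I$ in (a) and average over $f$. Similarly, average (b) over unit vectors $h$ supported on the first $r$ coordinates. By \eqref{eq:sphere}, we obtain
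\begin{equation}\label{eq:avg}
\nu(w\|u\|)\le\frac{\sqrt k}{2}\sup_f\EE\bar w\quad\text{from (a)},\qquad
\nu(w\|u_1\|)\le\frac{\sqrt r}{2}\sup_h\EE\bar w\quad\text{from (b)}.
\end{equation}

\subsection{Bounds for the trailing and leading components}\label{sec:parts}

From now on $\Omega$ is standard Gaussian, and we write
\[
q=k-r\ge2,\qquad \sigma=\|\Lambda_2\|_F.
\]
We treat $u_2$ and $u_1$ in turn.

\begin{lem}\label{lem:tail}
It holds that $\nu(\|u_2\|^2)\le2\sqrt k\,\sigma$.
\end{lem}

\begin{proof}
Fix a unit vector $h\in\R^{m-r}$, and put $\omega=\Omega_2^Th$ and $P=\diag(0,I-hh^T)$. The matrix $P\Omega$ is independent of $\omega$. We condition on $\omega$ and apply Lemma~\ref{lem:rot}(a) with $f=\omega/\|\omega\|$. We also apply Lemma~\ref{lem:rot}(b) to $(0;h)$, with $w=\|\omega\|$ and $\bar w=(\|\omega\|^2+\|g'\|^2)^{1/2}$. The two applications give
\[
\nu\big(\|Pu\|\,|\omega^Tv|\big)\le\sqrt{\frac{k}{2\pi}},\qquad \nu\big(|h^Tu_2|\,\|\omega\|\big)\le\sqrt{\frac k\pi}.
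\]
The right-hand sides add up to less than $\sqrt k$, and $\|u_2\|\le\|Pu\|+|h^Tu_2|$. By homogeneity,
\[
\nu\big(\|u_2\|\,|y^T\Omega_2v|\big)\le\sqrt k\,\|y\|\qquad\text{for all }y\in\R^{m-r}.
\]
Take $y=\Lambda_2\xi$ with an independent standard Gaussian $\xi$. Then $y^T\Omega_2v=\xi^Tu_2$, and averaging over $\xi$ yields $\sqrt{2/\pi}\,\nu(\|u_2\|^2)\le\sqrt k\,\sigma$.
\end{proof}

For $u_1$, the same argument would produce $\|\Lambda_1\|_F$. To avoid this, we test the eigenvalue equation against a random vector that is annihilated by all but one of the leading rows. Let $r\ge1$, let $(h\ \ h_\perp)$ be a fixed orthogonal matrix of order $r$ with first column $h$, and define
\[
\omega=\Omega_1^Th,\qquad G=h_\perp^T\Omega_1\in\R^{(r-1)\times k},\qquad \calV=\nul(G),\qquad D=\|P_\calV\omega\|.
\]
For $r=1$, we have $\calV=\R^k$, and empty determinants equal one. Almost surely $\dim\calV=q+1$ and
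\begin{equation}\label{eq:pinvh}
\Omega_1^\dagger h=P_\calV\omega/D^2,\qquad \|\Omega_1^\dagger h\|=1/D.
\end{equation}
Given $\Omega$, let $x$ be uniform on the unit sphere of $\calV$, and set
\[
\alpha=\frac{\omega^Tx}{D},\qquad b_s=\EE_x|\alpha|^s=\frac{\EE\chi_1^s}{\EE\chi_{q+1}^s},\qquad
\rho=\frac{|\alpha|^q}{b_qD}=\frac{|\omega^Tx|^q}{b_qD^{q+1}}.
\]
The weight $\rho$ favors vectors $x$ that are well aligned with $\Omega_1^\dagger h$.

\begin{lem}\label{lem:null}
Let $\xi$ be a random vector independent of $(\Omega,x)$, and let $f=f(x,\Omega_2,\xi)\in\R^k$ satisfy $f^Tx=0$. Then
\[
\nu\Big(\|u_1\|\;\EE_{x,\xi}\big[\rho\,|f^Tv|\big]\Big)\le\frac{4}{\sqrt{\pi q}}\,\EE\|f\|.
\]
\end{lem}

\begin{proof}
We first sample $x$ before $G$, by a change of measure of Blaschke--Petkantschin type. Let $\EE^\circ$ refer to the model in which $x$ is uniform on the unit sphere of $\R^k$ and, given $x$, the rows of $G$ are independent $N(0,I-xx^T)$. In both models $\omega$, $\Omega_2$, $\xi$ and $(G,x)$ are independent.

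In both models the law of $(G,x)$ is invariant under $(G,x)\mapsto(GO,O^Tx)$ for orthogonal $O$. The orbit of a pair with $Gx=0$ and $\|x\|=1$ is determined by $GG^T$. This matrix is Wishart with $k$ degrees of freedom in the original model and $k-1$ in the new one. Comparing the Wishart densities shows that the original law has density
\[
d(G)/\EE^\circ d(G),\qquad d(G)=\det(GG^T)^{1/2},
\]
with respect to the new law. The density is almost surely positive, so the eigenvalues of the core are almost surely simple in the new model too.

In the new model, condition on $x$, $\Omega_2$ and $\xi$. Then $f$ is fixed, and by homogeneity we may assume $\|f\|=1$. Since $f^Tx=0$, the vector $\Omega_1f$ is standard Gaussian and independent of $\Omega_1(I-ff^T)$. We can therefore apply Lemma~\ref{lem:rot}(a) with
\[
P=\diag(I_r,0),\qquad w=\rho\,d(G)/\EE^\circ d(G).
\]
It remains to find a suitable $\bar w$.

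The rotation changes $\omega$ and the rows of $G$ only by multiples of $f$. Hence it leaves unchanged the subspace $\calV_0=\calV\cap f^\perp$, the number $D_0=\|P_{\calV_0}\omega\|$, and $\omega^Tx$. Moreover, $D\ge D_0$ along the whole rotation. The subspace $\calV_0$ contains $x$, and has dimension $q$ almost surely because $r-1\le k-2$.

Write $G_\theta$ for the rotated matrix $G$. Then $G_\theta G_\theta^T=W_0+z_\theta z_\theta^T$, where $W_0\succeq0$ does not depend on $\theta$ and $z_\theta=z_0\cos\theta+z_{\pi/2}\sin\theta$. By the Cauchy--Schwarz inequality,
\[
d(G_\theta)^2=\det W_0+z_\theta^T\operatorname{adj}(W_0)z_\theta\le d(G_0)^2+d(G_{\pi/2})^2.
\]
Consequently we may take
\[
\bar w=\frac{|\omega^Tx|^q}{b_qD_0^{q+1}}\cdot\frac{d(G_0)+d(G_{\pi/2})}{\EE^\circ d(G)}.
\]
Given $G_0$ and $G_{\pi/2}$, the numbers $\omega^Tx$ and $D_0$ are a coordinate and the norm of a standard Gaussian vector in $\R^q$. It follows that
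\[
\EE^\circ\bar w=2\,\frac{\EE\chi_{q+1}^q}{\EE\chi_q^q}\,\EE\chi_q^{-1}
=\frac{2\sqrt2}{q-1}\,\frac{\Gamma(q+\frac12)}{\Gamma(q)}
=\frac{2\,\EE\chi_{2q}}{q-1}\le4\sqrt{\frac2q}.
\]
Dividing by $\sqrt{2\pi}$, restoring the factor $\|f\|$ and removing the conditioning completes the proof.
\end{proof}

\begin{lem}\label{lem:head}
Assume that $|\mu-\tr\Lambda_2|\le\tau$ whenever $\psi(\mu)>0$. Then
\[
\nu(\|u_1\|^2)\le48\sqrt{\frac{kr}{q}}\;\sigma+24\,\frac{\sqrt{kr}}{q}\,\tau.
\]
\end{lem}

\begin{proof}
We may assume $r\ge1$, and we proceed in three steps.

\textbf{Step I: A pointwise inequality.}
Put $H=\Omega_2^T\Lambda_2\Omega_2-(\tr\Lambda_2)I$ and $\Pi=I-xx^T$. The eigenvalue equation $\Omega^Tu=\mu v$ reads
\[
\Omega_1^Tu_1=(\mu-\tr\Lambda_2)v-Hv.
\]
Take the inner product with $x$ and use $\Omega_1x=\alpha Dh$. For $\psi(\mu)>0$, this gives
\[
|\alpha|D\,|h^Tu_1|\le\tau|x^Tv|+|x^THx|+|x^TH\Pi v|.
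\]
Multiplying by $\rho\|\Pi v\|^2$ and using $\|\Pi v\|\le1$, we get
\begin{equation}\label{eq:point}
\frac{|\alpha|^{q+1}}{b_q}\|\Pi v\|^2\,|h^Tu_1|\le\rho\,\big(\tau|x^Tv|+|x^THx|\,\|\Pi v\|+|x^TH\Pi v|\big).
\end{equation}

\textbf{Step II: Averaging over $x$.}
Let $\widehat\omega=P_\calV\omega/D$. By \eqref{eq:chi}, $b_{s+2}/b_s=(s+1)/(s+q+1)$. Symmetry about the axis $\widehat\omega$ then yields
\begin{equation}\label{eq:second}
\EE_x\big[|\alpha|^sxx^T\big]=b_s\,\frac{s\,\widehat\omega\widehat\omega^T+P_\calV}{s+q+1}.
\end{equation}
Take $s=q+1$. Since $\|\Pi v\|^2=1-(x^Tv)^2$ and $q\ge2$,
\[
\EE_x\big[|\alpha|^{q+1}\|\Pi v\|^2\big]\ge b_{q+1}\Big(1-\frac{q+2}{2q+2}\Big)\ge\frac{b_{q+1}}3\ge\frac{b_{q+2}}3\ge\frac{b_q}{6}.
\]
Next take $s=q$. The Cauchy--Schwarz inequality and \eqref{eq:pinvh} give
\[
\EE_x\big[\rho|x^Tv|\big]\le\frac1D\Big(\frac{q(\widehat\omega^Tv)^2+1}{2q}\Big)^{1/2}
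\le\frac1{\sqrt2}\Big(|v^T\Omega_1^\dagger h|+\frac{\|\Omega_1^\dagger h\|}{\sqrt q}\Big).
\]
Let $\xi\in\R^k$ be an independent standard Gaussian vector, and define
\[
f_1=\Pi Hx,\qquad f_2=\sqrt{\pi/2}\,(x^THx)\,\Pi\xi.
\]
Then $\EE_\xi|f_2^Tv|=|x^THx|\,\|\Pi v\|$, so the average of \eqref{eq:point} is
\begin{equation}\label{eq:point2}
\frac{|h^Tu_1|}{6}\le\frac{\tau}{\sqrt2}\Big(|v^T\Omega_1^\dagger h|+\frac{\|\Omega_1^\dagger h\|}{\sqrt q}\Big)+\sum_{i=1}^2\EE_{x,\xi}\big[\rho\,|f_i^Tv|\big].
\end{equation}

\textbf{Step III: Averaging over $\Omega$ and $h$.}
The vectors $f_1$ and $f_2$ satisfy the assumptions of Lemma~\ref{lem:null}. As $x$ is independent of $\Omega_2$, we have $\EE\|\Pi Hx\|^2=(k-1)\sigma^2$ and $\EE(x^THx)^2=2\sigma^2$. Hence
\[
\EE\|f_1\|+\EE\|f_2\|\le(1+\sqrt\pi)\sqrt k\,\sigma.
\]
Multiply \eqref{eq:point2} by $\|u_1\|$, apply $\nu$, average over unit vectors $h\in\R^r$, and divide by $\kappa_r$. Using \eqref{eq:sphere} and $\EE_h\|\Omega_1^\dagger h\|\le\|\Omega_1^\dagger\|_F/\sqrt r$, we arrive at
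\begin{equation}\label{eq:almost}
\frac16\,\nu(\|u_1\|^2)\le\tau\,\nu(w\|u_1\|)+2\sqrt2\,(1+\sqrt\pi)\sqrt{\frac{kr}q}\,\sigma,\qquad
w=\|\Omega_1^\dagger\|+\frac{\|\Omega_1^\dagger\|_F}{\sqrt q}.
\end{equation}

We estimate the first term by the second inequality in \eqref{eq:avg}. During the rotation in Lemma~\ref{lem:rot}(b), the leading block has the form $T_\theta\Omega_+$, where $\Omega_+=(\Omega_1;g'^T)\in\R^{(r+1)\times k}$ is standard Gaussian and $T_\theta$ has orthonormal rows. By interlacing of singular values, we may take $\bar w=\|\Omega_+^\dagger\|+\|\Omega_+^\dagger\|_F/\sqrt q$. Lemma~\ref{lem:pinv} gives
\[
\EE\bar w\le\frac{(e+\sqrt{\pi/2})\sqrt k}{q-1}\le\frac{8\sqrt k}{q},
\]
and so $\nu(w\|u_1\|)\le4\sqrt{kr}/q$. Since $2\sqrt2(1+\sqrt\pi)<8$, the result follows from \eqref{eq:almost}.
\end{proof}

\subsection{Bounds for the approximation error}

We now return to \eqref{eq:nys}. Let $N(t)$ be the number of eigenvalues of $\calE$ with modulus greater than $t$, counted with multiplicity. Lemmas~\ref{lem:tail} and~\ref{lem:head} lead to our main result.

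\begin{theorem}\label{thm:main}
Let $\Delta\in\R^{m\times m}$ be symmetric with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_m|$, let $\Omega\in\R^{m\times k}$ be standard Gaussian with $2\le k\le m$, and let $\varepsilon\in\R$. For $0\le r\le k-2$, put $\Lambda_2=\diag(\lambda_{r+1},\dots,\lambda_m)$ and
\[
\Theta_r=\frac{k}{\sqrt{k-r}}\,\|\Lambda_2\|_F+\frac{\sqrt{kr}}{k-r}\,|\tr\Lambda_2+\varepsilon|,\qquad
t_0=\max\Big\{2\|\Lambda_2\|,\frac{\|\Lambda_2\|_F}{\sqrt{k-r}}\Big\}.
\]
Then the error in \eqref{eq:nys} satisfies
\begin{equation}\label{eq:countbound}
\EE N(t)\le\frac{300\,\Theta_r}{t}\qquad\text{for all }t>t_0,
\end{equation}
and
\begin{equation}\label{eq:tails}
\PP(\|\calE\|>t)\le\frac{300\,\Theta_r}{t},\qquad \PP(\|\calE\|_F>t)\le\frac{601\,\Theta_r}{t}\qquad\text{for all }t>0.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step I: Reduction to nonsingular matrices.}
By rotational invariance, we may assume $\Delta=\Lambda=\diag(\Lambda_1,\Lambda_2)$. Suppose first that $\varepsilon=0$ and $\operatorname{rank}\Lambda<k$. Let $\Lambda'$ be the nonzero part of $\Lambda$, and let $X$ consist of the corresponding rows of $\Omega$. Almost surely $X$ has full row rank, so $(X^T\Lambda'X)^\dagger=X^\dagger\Lambda'^{-1}(X^\dagger)^T$ and $\calE=0$.

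In every other case, $\det(\Omega^T\Lambda\Omega+\varepsilon I)$ is a nonzero polynomial in $\Omega$. For almost every $\Omega$, the error is then continuous at $(\Lambda,\varepsilon)$, and $N(t)$ is lower semicontinuous there. By Fatou's lemma and the continuity of $\Theta_r$ and $t_0$, it suffices to prove \eqref{eq:countbound} for nonsingular $\Lambda$.

\textbf{Step II: A counting identity.}
Fix $t>t_0$. Let $\calE_a$ and $N_a(t)$ denote the error and its count when $\varepsilon$ is replaced by $-a$. Define
\[
\Lambda(s)=\Lambda(I-s\Lambda)^{-1},\qquad
T(\lambda)=\begin{pmatrix}\Lambda-\lambda I&\Lambda\Omega\\\Omega^T\Lambda&\Omega^T\Lambda\Omega-aI\end{pmatrix}.
\]
For almost every $(\Omega,a)$, the trailing block is nonsingular, and its Schur complement in $T(\lambda)$ is $\calE_a-\lambda I$. For nonzero $\lambda\notin\spec(\Lambda)$, the Schur complement of the leading block is $\Omega^T\Lambda(1/\lambda)\Omega-aI$. These two Schur complements have the same nullity.

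If $\lambda\in\spec(\Lambda)$ and $|\lambda|>t$, then $\lambda$ has multiplicity at most $r<k$. Choosing a basis of its eigenspace as the first columns of $\Omega$, zero for the other columns, and $a\ne0$ makes $T(\lambda)$ nonsingular. Thus $\det T(\lambda)$ is a nonzero polynomial in $(\Omega,a)$, and $\lambda\notin\spec(\calE_a)$ for almost every $(\Omega,a)$.

Let $\mu_i(s)$ be the ordered eigenvalues of $\Omega^T\Lambda(s)\Omega$. We have shown that, for almost every $(\Omega,a)$,
\[
N_a(t)=\sum_i\#\big\{s:\ 0<|s|<1/t,\ \ 1/s\notin\spec(\Lambda),\ \ \mu_i(s)=a\big\}.
\]
Since $\frac{d}{ds}\Lambda(s)=\Lambda(s)^2$, a simple eigenvalue with unit eigenvector $v$ has derivative $\|\Lambda(s)\Omega v\|^2$. Let $\nu_s$ be the functional \eqref{eq:nu} for $\Lambda(s)$. By \eqref{eq:area} and Tonelli's theorem,
\begin{equation}\label{eq:identity}
\int\psi(a)\,\EE N_a(t)\,da=\int_{-1/t}^{1/t}\nu_s(\|u\|^2)\,ds.
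\end{equation}

\textbf{Step III: Proof of \eqref{eq:countbound}.}
Let $\psi$ be the uniform density on $[-\varepsilon-\delta,-\varepsilon+\delta]$. For $|s|<1/t$, the condition $t>t_0$ implies that the trailing block of $\Lambda(s)$ satisfies
\[
\|\Lambda_2(s)\|_F\le2\sigma,\qquad |\tr\Lambda_2(s)-\tr\Lambda_2|\le2\sigma^2/t\le2\sqrt q\,\sigma.
\]
Apply Lemmas~\ref{lem:tail} and~\ref{lem:head} to $\Lambda(s)$, with $\tau=|\tr\Lambda_2+\varepsilon|+2\sqrt q\,\sigma+\delta$. Both $\sqrt k$ and $\sqrt{kr/q}$ are at most $k/\sqrt q$, so
\[
\nu_s(\|u\|^2)\le100\,\frac{k\sigma}{\sqrt q}+24\,\frac{\sqrt{kr}}q\,\tau\le148\,\Theta_r+12k\delta.
\]
Insert this into \eqref{eq:identity} and let $\delta\to0$. By Fatou's lemma, $a\mapsto\EE N_a(t)$ is lower semicontinuous at $-\varepsilon$, and \eqref{eq:countbound} follows.

\textbf{Step IV: Proof of \eqref{eq:tails}.}
For $t>t_0$, the first bound follows from Markov's inequality. For $t\le t_0$ it is trivial, because $t_0\le2\sigma$ and $\Theta_r\ge\sqrt k\,\sigma$.

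For the second bound, put
\[
Y(t)=\sum_j\min\{|\lambda_j(\calE)|,t\}^2=\int_0^t2yN(y)\,dy.
\]
The matrix $\calE-\diag(0,\Lambda_2)$ has rank at most $2k$. Weyl's inequality for singular values therefore gives $Y(t_0)\le2kt_0^2+\sigma^2\le9\Theta_r^2$. Together with \eqref{eq:countbound}, this yields $\EE Y(t)\le9\Theta_r^2+600\,\Theta_rt$. If $\|\calE\|_F>t$, then $Y(t)\ge t^2$. Hence
\[
\PP(\|\calE\|_F>t)\le\frac{9\Theta_r^2}{t^2}+\frac{600\,\Theta_r}{t}.
\]
This proves the claim for $t\ge9\Theta_r$, and for smaller $t$ it is trivial.
\end{proof}

The next corollary has the same form as the semidefinite estimate quoted in Section~\ref{sec:intro}, with a tail bound for the Frobenius norm in place of the expected nuclear norm.

\begin{cor}\label{cor:nuclear}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\delta<1$. With probability at least $1-\delta$,
\[
\|\calE\|_F\le\frac{1202}{\delta}\cdot\frac{k}{k-r}\Big(2\sum_{j>r}|\lambda_j|+|\varepsilon|\Big).
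\]
\end{cor}

\begin{proof}
Let $S=\sum_{j>r}|\lambda_j|$ and $r'=r+\lceil q/2\rceil-1$. Then $k-r'\ge\max\{2,q/2\}$ and $|\lambda_{r'+1}|\le2S/q$, so that $\sum_{j>r'}\lambda_j^2\le2S^2/q$. Thus $\Theta_{r'}\le\frac{2k}{q}(2S+|\varepsilon|)$, and we apply \eqref{eq:tails} with $r'$.
\end{proof}

For the preconditioner, we obtain the following guarantee.

\begin{cor}\label{cor:Q}
In Theorem~\ref{thm:main}, let $\Delta=C^T(E^{-1}-E_D^{-1})C$, and put $Q=BA^{-1}B^T+C^TE_D^{-1}C+\widehat\Delta$. For $0<\eta<1$, with probability at least $1-300\,\Theta_r/(\eta\lambda_{\min}(Q_*))$, the matrix $Q$ is SPD and
\[
(1-\eta)Q_*\preceq Q\preceq(1+\eta)Q_*.
\]
\end{cor}

\begin{proof}
Since $Q=Q_*-\calE$, it suffices to take $t=\eta\lambda_{\min}(Q_*)$ in \eqref{eq:tails}.
\end{proof}

\section{Sharpness of the error bounds}\label{sec:sharp}

In this section, we compare Theorem~\ref{thm:main} with \eqref{eq:LH} and then show that it cannot be improved in order. Unless stated otherwise, $\varepsilon=0$. When the core is nonsingular, the error then depends only on the range of the sketch, and it has the following representation.

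\begin{lem}\label{lem:rep}
Let $\Delta=\diag(\Lambda_1,M)$ be symmetric, let the sketch be $(I;K)$, and assume that $\widehat K=\Lambda_1+K^TMK$ is nonsingular. With $J=(-K\ \ I)$,
\[
\calE=J^T\big(M-MK\widehat K^{-1}K^TM\big)J.
\]
\end{lem}

\begin{proof}
Both sides are symmetric, annihilate $(I;K)$, and have the same trailing diagonal block. These properties determine the other three blocks.
\end{proof}

\subsection{Comparison with the conditional bound}

\begin{theorem}\label{thm:Psi}
Let $\varepsilon=0$, $k<m$ and $\lambda_k\ne0$, and let $\Psi$ be the event \eqref{eq:Psi}. Then $\|\calE\|\le|\lambda_k|+2|\lambda_{k+1}|$ on $\Psi$, and
\[
\PP(\Psi)\le\big(1+2|\lambda_{k+1}/\lambda_k|\big)^{-k/2}.
\]
\end{theorem}

\begin{proof}
Use the splitting in \eqref{eq:Psi}, and put $K=\Omega_2\Omega_1^{-1}$, $Y=|\Lambda_2|^{1/2}K$ and $S=\operatorname{sgn}(\Lambda_2)$. Lemma~\ref{lem:rep} gives
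\[
\calE=J^T|\Lambda_2|^{1/2}\big(S-SY\widehat K^{-1}Y^TS\big)|\Lambda_2|^{1/2}J,\qquad \widehat K=\Lambda_1+Y^TSY.
\]
On $\Psi$, we have $\|Y\|^2\le|\lambda_k|/2$ and hence $\|\widehat K^{-1}\|\le2/|\lambda_k|$. The factor in parentheses therefore has norm at most $2$. Since $\||\Lambda_2|^{1/2}J\|^2\le\|Y\|^2+|\lambda_{k+1}|$, the first claim follows.

By Lemma~\ref{lem:pinv}, the squared norm of the first row of $K$ is distributed as a ratio $\chi_k^2/\chi_1^2$ of independent variables. On $\Psi$, this ratio times $|\lambda_{k+1}|$ is at most $|\lambda_k|/2$. With $y=(1+2|\lambda_{k+1}/\lambda_k|)^{-1}$ and independent chi variables, we conclude that
\[
\PP(\Psi)\le\PP\Big(\frac{\chi_k^2}{\chi_k^2+\chi_1^2}\le y\Big)\le\PP\Big(\frac{\chi_k^2}{\chi_k^2+\chi_2^2}\le y\Big)=y^{k/2}.\qedhere
\]
\end{proof}

\begin{rem}
Let $|\lambda_j|=j^{-\gamma}$ with fixed $\gamma>1$ and arbitrary signs. Then \eqref{eq:LH} concerns an event of probability at most $(1+2^{1-\gamma})^{-k/2}$. In contrast, Corollary~\ref{cor:nuclear} with $r=\lfloor k/2\rfloor$ gives $\|\calE\|_F=O(k^{1-\gamma}/\delta)$ with probability at least $1-\delta$, uniformly in $m$ and in the signs.
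\end{rem}

\subsection{Lower bounds}

Nakatsukasa and Park \cite[Section 1.1]{NP} gave a $2\times2$ example in which the error is unbounded. The same mechanism shows that the decay rate $1/t$ is attained by individual matrices, even with regularization.

\begin{theorem}\label{thm:mean}
Assume that either $\varepsilon=0$ and $\Delta$ is indefinite with rank greater than $k$, or $\varepsilon>0$ and $\Delta$ has a negative eigenvalue. Then $\liminf_{t\to\infty}t\,\PP(\|\calE\|>t)>0$. In particular, $\EE\|\calE\|=\infty$.
\end{theorem}

\begin{proof}
We construct a sketch $\Omega_*$ with last column $z$. In the first case, let $z\ne0$ satisfy $z^T\Delta z=0$ and lie in the span of two eigenvectors whose eigenvalues have opposite signs. For the other columns, take $k-1$ further orthonormal eigenvectors with nonzero eigenvalues. In the second case, choose $z$ with $z^T\Delta z=-\varepsilon$ and let the other columns vanish.

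In both cases, $\Omega_*^T\Delta\Omega_*+\varepsilon I$ has a simple zero eigenvalue with eigenvector $e_k$, and $\Delta z\ne0$. Near $\Omega_*$, this eigenpair continues smoothly to $(\mu,v)$. Put $u=\Delta\Omega v$. Then $\mu$ has the nonzero gradient $2uv^T$, and $\calE=-uu^T/\mu+O(1)$ for $\mu\ne0$. In a small fixed neighborhood of $\Omega_*$, the event $0<|\mu|<\delta$ thus has probability at least a positive multiple of $\delta$ as $\delta\to0$. On this event, $\|\calE\|$ is at least a positive multiple of $1/\delta$.
\end{proof}

We turn to the dependence on $k$ and $r$. Fix $\sigma>0$ and $\tau\ge0$, and define
\[
F_{k,r}(t)=\sup_\Delta\PP(\|\calE\|>t),
\]
where the sketch has $k$ columns and the supremum runs over nonsingular symmetric matrices of any order $m>k$ such that
\begin{equation}\label{eq:class}
\sum_{j>r}\lambda_j^2\le\sigma^2,\qquad \Big|\sum_{j>r}\lambda_j\Big|\le\tau.
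\end{equation}
The first lemma shows that very large leading eigenvalues amplify the error.

\begin{lem}\label{lem:amplify}
There is an absolute constant $c_0>0$ such that, if $0\le r'\le k'-2$, $j\ge0$, $k=k'+j$ and $r=r'+j$, then
\[
F_{k,r}\big(c_0\,kt/k'\big)\ge\tfrac14F_{k',r'}(t)\qquad\text{for all }t>0.
\]
\end{lem}

\begin{proof}
We shall take $c_0\le1/2$, so we may assume $j\ge1$. Let $\Delta'$ be admissible for $(k',r')$. Then $\Delta=\diag(LI_j,\Delta')$ is admissible for $(k,r)$ when $L$ is large. Split $\Omega=(\Omega_1;\Omega_2)$ accordingly, and let the columns of $V$ be an orthonormal basis of $\nul(\Omega_1)$. The sketch has the same range as
\[
\Omega\,(\Omega_1^\dagger\ \ V)=\begin{pmatrix}I&0\\K&G\end{pmatrix},\qquad K=\Omega_2\Omega_1^\dagger,\quad G=\Omega_2V.
\]
Here $G$ is standard Gaussian with $k'$ columns and is independent of $(\Omega_1,K)$. Let $\calE'$ be the error for $\Delta'$ with the sketch $G$. By the quotient property of Schur complements, $\calE$ is the error for $\diag(LI_j,\calE')$ with the sketch $(I;K)$. Lemma~\ref{lem:rep} shows that $\calE\to J^T\calE'J$ almost surely as $L\to\infty$. The diagonal blocks of this limit are $K^T\calE'K$ and $\calE'$. If $j\le k'$, then $k/k'\le2$, and the second block and Fatou's lemma give the claim.

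Let $j>k'$. Condition on $\calE'$, and let $z$ be a unit eigenvector whose eigenvalue $\lambda$ satisfies $|\lambda|=\|\calE'\|$. Then $K^T\calE'K=\lambda yy^T+R$ with $y=K^Tz$. Given $\Omega_1$, the vector $y$ has the law $N(0,(\Omega_1\Omega_1^T)^{-1})$ and is independent of $R$. Let $y'$ be a conditionally independent copy of $y$, and put $y_\pm=(y\pm y')/\sqrt2$. Then
\[
\|yy^T-y'y'^T\|=\|y_+y_-^T+y_-y_+^T\|\ge\|y_+\|\,\|y_-\|.
\]
By Lemma~\ref{lem:pinv}, each $\|y_\pm\|^2$ is distributed as a ratio $\chi_j^2/\chi_{k'+1}^2$ of independent variables. As $j>k/2$, each is at least $c_1k/k'$ with probability at least $3/4$. Hence, with probability at least $1/2$, one of the matrices $\lambda yy^T+R$ and $\lambda y'y'^T+R$ has norm at least $c_1|\lambda|k/(2k')$. They have the same law, so $K^T\calE'K$ does so with probability at least $1/4$. Fatou's lemma gives the claim with $c_0=\min\{1,c_1\}/2$.
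\end{proof}

The two terms of $\Theta_r$ correspond to two classical ensembles. Let $Z$ be a real symmetric matrix of order $q\ge2$ with density proportional to $e^{-\tr Z^2/4}$, that is, a matrix from the Gaussian orthogonal ensemble. We use two known facts.
\begin{itemize}
\item The normalized mean eigenvalue density of $Z/\sqrt q$ is positive and continuous, and converges to the semicircle density uniformly on $[-1,1]$ as $q\to\infty$; see \cite{Mehta} and the discussion of (1.14) in \cite{APSSS}.
\item The number $X$ of eigenvalues of $Z$ in an interval of length $\ell$ satisfies $\EE X\le c_1\ell\sqrt q$ and $\EE X(X-1)\le(c_1\ell\sqrt q)^2$ for an absolute constant $c_1$ \cite[Theorems 1 and 2]{APSSS}.
\end{itemize}

\begin{lem}\label{lem:ensembles}
For every $\delta>0$, the following statements hold.
\begin{enumerate}
\item[(a)] $\PP(\|Z^{-1}\|>1/\delta)\ge c\min\{1,\delta\sqrt q\}$.
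\item[(b)] Let $G\in\R^{r\times k}$ be standard Gaussian with $1\le r\le k/2$ and $k-r\ge2$. There is a number $y>0$ such that $\PP(\|(GG^T-yI)^{-1}\|>1/\delta)\ge c\min\{1,\delta\sqrt{r/k}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
In both parts we use $\PP(X\ge1)\ge(\EE X)^2/\EE X^2$ for an eigenvalue count $X$.

(a) By monotonicity, we may assume $\delta\sqrt q\le1$. Let $X$ count the eigenvalues of $Z$ in $(-\delta,\delta)$. The first fact gives $\EE X\ge c\,\delta\sqrt q$, and the second bounds $\EE X^2$ by an absolute constant times $\delta\sqrt q$.

(b) We may assume $\beta:=\delta\sqrt{r/k}\le1/32$. For $W=GG^T$,
\[
\EE\|W-kI\|_F^2=kr(r+1)\le2kr^2,\qquad \EE\tr W^{-1}=\frac{r}{k-r-1}\le\frac{4r}{k}.
\]
On average, therefore, at most $2r/9$ eigenvalues are farther than $3\sqrt{kr}$ from $k$, and at most $r/4$ lie below $k/16$. The interval
\[
\mathcal I=\{\mu:\ |\mu-k|\le3\sqrt{kr},\ \mu\ge k/16\}
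\]
thus contains at least $r/2$ eigenvalues on average. It is covered by at most $7\sqrt{kr}/\delta$ intervals $(y-\delta,y+\delta)$ with $y\in\mathcal I$. For one of them, the eigenvalue count satisfies $\EE X\ge\beta/14$.

We bound the second moment by interlacing, following the idea of Combes, Germinet and Klein \cite{CGK} as used in \cite{APSSS}. Apply the first inequality in \eqref{eq:avg} to $\Lambda=I_k$ and the sketch $G^T$, which has $r$ columns, with $\psi$ uniform on $(y-\delta,y+\delta)$. On this interval $\|u\|^2=\mu\ge k/32$. Hence
\[
\EE[wX]\le\sqrt{32}\,\beta\,\sup_f\EE\bar w.
\]
The choice $w=1$ gives $\EE X\le1$. The rotation in Lemma~\ref{lem:rot}(a) leaves the compression of $W$ to $f^\perp$ unchanged, so by Cauchy interlacing it changes $X$ by at most two. The choice $w=X$, $\bar w=X+2$ then gives $\EE X^2\le3\sqrt{32}\,\beta$, and the result follows.
\end{proof}

Combining these lemmas with Theorem~\ref{thm:main} determines the worst-case tail up to absolute constants.

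\begin{theorem}\label{thm:lower}
Let $\varepsilon=0$, $0\le r\le k-2$, $\sigma>0$ and $\tau\ge0$, and put
\[
\Theta=\frac{k}{\sqrt{k-r}}\,\sigma+\frac{\sqrt{kr}}{k-r}\,\tau.
\]
There is an absolute constant $c>0$ such that the worst-case tail over the class \eqref{eq:class} satisfies
\[
c\min\{1,\Theta/t\}\le F_{k,r}(t)\le\min\{1,300\,\Theta/t\}\qquad\text{for all }t>0.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, it is enough to treat each term of $\Theta$ separately. Recall that $q=k-r$.

\textbf{Step I: The Frobenius term.}
Take the sketch size $q$ and $\Delta'=\sigma(2\ell)^{-1/2}\diag(I_\ell,-I_\ell)$. This matrix has trace zero and is admissible for $(q,0)$ when $\ell$ is large. As $\ell\to\infty$, we have $\|\Delta'\|\to0$ and $\Omega^T\Delta'^2\Omega\to\sigma^2I$ in probability. By the central limit theorem, $\Omega^T\Delta'\Omega$ converges in distribution to $\sigma Z$. The norm of the error therefore converges in distribution to $\sigma\|Z^{-1}\|$. Lemma~\ref{lem:ensembles}(a) gives $F_{q,0}(t)\ge c\min\{1,\sqrt q\,\sigma/t\}$, and Lemma~\ref{lem:amplify} with $j=r$ yields
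\[
F_{k,r}(t)\ge c\min\Big\{1,\frac{k\sigma}{\sqrt q\,t}\Big\}.
\]

\textbf{Step II: The trace term.}
We may assume $r\ge1$ and $\tau>0$. Put $r'=\min\{r,q\}$ and $k'=q+r'$, so that $r'\le k'/2$. Let $y$ be given by Lemma~\ref{lem:ensembles}(b) for the dimensions $r'\times k'$ and $\delta=\tau/t$. For large $\ell$, the matrix
\[
\Delta'=\diag(\Lambda_1,\Lambda_2)=\diag\Big(-\frac\tau yI_{r'},\ \frac\tau\ell I_\ell\Big)
\]
is admissible for $(k',r')$. By the Woodbury identity, the leading block of its error is
\[
\big(\Lambda_1^{-1}+\Omega_1(\Omega_2^T\Lambda_2\Omega_2)^{-1}\Omega_1^T\big)^{-1}.
\]
As $\ell\to\infty$, we have $\Omega_2^T\Lambda_2\Omega_2\to\tau I$ in probability, so this block converges to $\tau(\Omega_1\Omega_1^T-yI)^{-1}$. Hence $F_{k',r'}(t)\ge c\min\{1,\sqrt{r'/k'}\,\tau/t\}$ for every $t>0$. Considering the cases $r\le q$ and $r>q$ shows that
\[
\frac{k}{k'}\sqrt{\frac{r'}{k'}}\ge\frac{\sqrt{kr}}{2\sqrt2\,q}.
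\]
Lemma~\ref{lem:amplify} now gives $F_{k,r}(t)\ge c\min\{1,\sqrt{kr}\,\tau/(qt)\}$, which completes the proof.
\end{proof}

\begin{rem}
Since $\|\calE\|\le\|\calE\|_F$, Theorem~\ref{thm:lower} also holds in the Frobenius norm, with $601$ in place of $300$. It shows that the error can be of order at least $\sqrt k\,\|\Lambda_2\|_F$ with probability bounded away from zero, however large the oversampling is. A Frobenius norm guarantee within a constant factor of the best rank-$r$ error, uniformly in $k$, therefore requires a change of method.
\end{rem}

\section{Conclusions}\label{sec:conclusion}

We have shown that the Gaussian Nystr\"om approximation used in \cite{LH} satisfies an unconditional tail bound for every symmetric matrix. Apart from $k$, $r\le k-2$ and the shift, the bound depends only on the Frobenius norm and the signed sum of the trailing eigenvalues. Without regularization, it is optimal in the worst case up to an absolute constant. When $\Theta_r$ is small relative to $\lambda_{\min}(Q_*)$, the block $Q$ is SPD and spectrally equivalent to the exact Schur complement with high probability.

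We have not optimized the constants, and we do not claim that $\Theta_r$ is the size of the error for each individual matrix. The analysis assumes a dense Gaussian sketch and exact solves. Its extension to the sparse sketches and incomplete factorizations used in the experiments of \cite{LH} remains open.

\end{document}
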